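\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\good}{\mathcal{C}}
\newcommand{\A}{\tilde{A}}
\newcommand{\M}{\tilde{M}}
\newcommand{\robs}{\tilde{r}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Swap and Shrink: A Short Proof for Adversarial Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinhardt, Valiant and Charikar showed that the best $\beta$ fraction of $n$ items can be found, up to a loss of $\eps$ in average quality, using $n$ raters of whom only an $\alpha$ fraction are reliable. Each rater evaluates $O(1/\beta\alpha^3\eps^4)$ items, and a trusted manager evaluates $\tilde O(1/\beta\eps^2)$. Their analysis rests on a Lagrangian duality argument and on a spectral concentration theorem for regularized sparse random graphs. We give a short, self-contained proof of their general theorem that uses neither. The adversaries are handled by comparing the optimum of the convex program with one explicit feasible point. The noise is handled by one union bound and Grothendieck's inequality. The error bound is unchanged, and the required numbers of ratings are slightly smaller.
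\end{abstract}

\section{Introduction}
\label{sec:intro}

Why should a dishonest majority of raters be unable to drown out an honest minority, when each rater sees only a constant number of items? \citet{svc}, henceforth SVC, proved that it cannot, provided that a manager checks a few items personally. Their result was an early example of what is now called semi-verified learning \citep{csv}. The purpose of this paper is to explain it by a much simpler argument.

In the basic version of the problem there are $n$ raters and $n$ items, and each item has a quality in $[0,1]$. An unknown group of $\alpha n$ raters report unbiased, independent estimates of these qualities, as does the manager. The other raters report whatever they like. Each rater is given about $k$ random items, the manager is given about $k_0$, and the target is the set $T^*$ of the $\beta n$ best items.

\begin{theorem}[SVC, basic form]
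\label{thm:intro}
With $k = O(1/\beta\alpha^3\eps^4)$ and $k_0 = O(\log(2/\alpha\eps)/\beta\eps^2)$, one can find, with probability at least $99\%$, a set of $\beta n$ items whose average quality is within $\eps$ of that of $T^*$.
\end{theorem}

We prove the general form of this result (Theorem~\ref{thm:main}). It allows more items than raters, any failure probability, and reliable raters who agree with the manager only in an approximately monotone sense.

The algorithm of SVC maximizes a linear function under a nuclear norm constraint. Its analysis has two hard parts, and we replace both.
\begin{itemize}
\item \emph{Adversaries.} SVC introduce a second, denoised program, bound its Lagrange multiplier, symmetrize a subgradient, and extract a rank-one correction to the objective. We swap the reliable rows of the optimum for $T^*$, shrink the result until it is feasible, and compare objective values (Lemma~\ref{lem:swap}).
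\item \emph{Noise.} SVC appeal twice to the operator norm bound of \citet{llv}, whose proof combines Grothendieck--Pietsch factorization with an iterative decomposition of the random graph. No operator norm bound is needed, because the feasible matrices have bounded entries. We prove the weaker inequality that is needed directly, in half a page (Lemma~\ref{lem:noise}).
\end{itemize}
Our tools are the singular value decomposition, Markov's inequality and Grothendieck's inequality. The last is needed only with a crude constant, and we include its one-paragraph textbook proof.

One correction to the general statement is unavoidable. The program may return rows that select fewer than a $\beta$ fraction of the items, and such rows must be padded. Appendix~\ref{sec:example} shows that the general theorem is false otherwise. We prove it for the padded algorithm with no additional hypothesis. We also prove it for the unpadded algorithm under a condition that SVC's proof uses implicitly and that holds in Theorem~\ref{thm:intro}. References to SVC are to the arXiv version of June 2016.

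\section{Algorithm and Intuition}
\label{sec:algorithm}

From now on there are $n$ raters and $m \ge n$ items, with true qualities $r^* \in [0,1]^m$. The numbers $\alpha n$ and $\beta m$ are integers, and $T^*$ is a set of $\beta m$ items of highest quality. We identify sets with their indicator vectors. The submitted ratings form a matrix $\A \in [0,1]^{n\times m}$, and the manager's ratings form two vectors $\robs,\robs' \in [0,1]^m$; unrated entries are zero. For a matrix $X$ we write $X_i$ for its $i$th row, $\|X\|_*$ for the sum of its singular values, and $\|X\|_\infty = \max_{i,j}|X_{ij}|$.

Algorithms~\ref{alg:M}--\ref{alg:A} are those of SVC, with the same parameters. We have only added the padding step and written $k_0$ for a misprinted $k$ in the loop test.

\begin{algorithm}[h]
\caption{Choosing a fractional set of items for each rater.}
\label{alg:M}
\begin{algorithmic}[1]
\State Put $\rho = \frac{2}{\alpha\eps}\sqrt{\alpha\beta nm}$, and let $\M$ be any maximizer of $\ip{\A}{M}$ subject to
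\begin{equation}
\label{eq:program}
M \in [0,1]^{n\times m}, \qquad \|M_i\|_1 \le \beta m \ \text{ for all } i, \qquad \|M\|_* \le \rho .
\end{equation}
\State (Padding.) Raise entries of $\M$ arbitrarily within $[0,1]$ until every row sums to $\beta m$.
\State Output the resulting matrix $\hat M$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Choosing one set $T$, given $\hat M$ and the manager's ratings.}
\label{alg:T}
\begin{algorithmic}[1]
\State Let $\good'$ consist of $\alpha n$ raters with the highest scores $\ip{\hat M_i}{\robs}$.
\State Put $T_0 = \frac{1}{\alpha n}\sum_{i\in\good'} \hat M_i$.
\State Draw independent roundings $T$ of $T_0$ until $\ip{T-T_0}{\robs'} \ge -\frac{\eps}{4}\beta k_0$. Output the last one.
\end{algorithmic}
\end{algorithm}

The rounding is systematic sampling \citep{madow}. Starting from $0$, lay half-open intervals of lengths $(T_0)_1,\dots,(T_0)_m$ end to end. Draw $u$ uniformly from $[0,1)$, and put $j$ in $T$ if the $j$th interval meets $u+\mathbb{Z}$. Each interval has length at most $1$, so $\bE[T]=T_0$ and $|T|$ is $\|T_0\|_1$ rounded up or down. In particular $|T|\le\beta m$, with equality when the rows are padded.

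\paragraph{Why the adversaries fail.} Think of $\rho$ as a budget shared by all the rows. Giving $T^*$ to each of $\alpha n$ reliable raters costs at most $\sqrt{\alpha\beta nm}$, which is an $\alpha\eps/2$ fraction of the budget. We can pay for this by shrinking the whole matrix by about that fraction. Since the whole objective is at most about $\beta kn$, shrinking loses about $\eps\alpha\beta kn/2$. At the optimum, therefore, the reliable raters cannot stand to gain more than this by switching to $T^*$. This is the accuracy we want.

\section{Assumptions and Approach}
\label{sec:assumptions}

The ratings are collected by Algorithm~\ref{alg:A}, where $k,k_0\le m$ are positive integers. The set $\good$ of reliable raters is fixed in advance and has at least $\alpha n$ members. By treating any surplus as unreliable, we may assume $|\good|=\alpha n$.

\begin{algorithm}[h]
\caption{Collecting the ratings.}
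\label{alg:A}
\begin{algorithmic}[1]
\State Assign each pair (rater, item) independently with probability $p = k/m$.
\State (Pruning.) Cut each rater with more than $2k$ assignments down to $2k$. Then do the same for each item.
\State Record the ratings of the remaining pairs in $\A$.
\State The manager rates each item independently with probability $k_0/m$, giving $\robs$. An independent repetition gives $\robs'$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Independence]
\label{ass:ind}
For $i\in\good$, the rating that $i$ gives to item $j$ if asked lies in $[0,1]$ and has mean $A^*_{ij}$. These ratings are independent of one another and of the assignment. Each rating of item $j$ by the manager lies in $[0,1]$, has mean $r^*_j$, and is independent of everything that precedes it.
\end{assumption}

The raters outside $\good$ may collude, and they may see the whole assignment and all the reliable ratings before they answer.

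\begin{definition}[Monotonicity]
For $L,\eps_0\ge0$, the reliable raters are \emph{$(L,\eps_0)$-monotonic} if
$r^*_j - r^*_{j'} \le L(A^*_{ij}-A^*_{ij'})+\eps_0$
for all $i\in\good$ and all $j,j'$ with $r^*_j\ge r^*_{j'}$.
\end{definition}

\begin{theorem}[SVC, general form]
\label{thm:main}
There is an absolute constant $c$ with the following property. Let $m\ge n$, let $\alpha,\beta,\eps\in(0,1]$, and let $\delta\in(0,\frac12]$. Suppose that Assumption~\ref{ass:ind} and $(L,\eps_0)$-monotonicity hold, and that
\begin{equation}
\label{eq:k}
k \ge c\,\frac{m+\log(1/\delta)}{\beta\alpha^3\eps^4\,n},
\qquad
k_0 \ge c\,\frac{\log(1/\alpha\eps\delta)}{\beta\eps^2}.
\end{equation}
Then, with probability at least $1-\delta$, the set $T$ produced by Algorithms~\ref{alg:M}--\ref{alg:A} satisfies
\[
\frac{1}{\beta m}\Big(\sum_{j\in T^*}r^*_j-\sum_{j\in T}r^*_j\Big) \le (L+1)\eps+\eps_0 .
\]
The same holds without padding (that is, with $\hat M=\M$) provided that
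\begin{equation}
\label{eq:nopad}
r^*_j \le LA^*_{ij}+\eps_0 \qquad\text{for all } i\in\good,\ j\in T^*.
\end{equation}
\end{theorem}

SVC have $m\log^3(1/\delta)$ in place of $m+\log(1/\delta)$, and $\log(1/\alpha\beta\eps\delta)$ in place of $\log(1/\alpha\eps\delta)$, so their hypotheses imply \eqref{eq:k}. We have not optimized $c$; the value $10^8$ works. Theorem~\ref{thm:intro} is the case $m=n$, $A^*_i=r^*$, $L=1$, $\eps_0=0$, with $\eps$ halved.

We keep SVC's division of the proof into two propositions. Section~\ref{sec:M} shows that the reliable rows of $\M$ are nearly as good as $T^*$ on average, and contains both new arguments in full. Section~\ref{sec:T} shows that $T$ is nearly as good as those rows. The routine steps are in Appendix~\ref{sec:proofs}.

\section{Recovering $\M$ (Algorithm~\ref{alg:M})}
\label{sec:M}

\begin{proposition}
\label{prop:M}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta/2$,
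\[
\frac{1}{\alpha n}\,\frac{1}{\beta m}\sum_{i\in\good}\ip{A^*_i}{T^*-\M_i} \le \eps .
\]
\end{proposition}

\paragraph{Part 1: noise.} We use Grothendieck's inequality in the following form, proved in Section~\ref{sec:groth}. For every real matrix $Q$ and all vectors $u_i,v_j$ of norm at most $1$ in a real Hilbert space, there are signs $\xi_i,\zeta_j\in\{\pm1\}$ with
\begin{equation}
\label{eq:groth}
\sum_{i,j}Q_{ij}\ip{u_i}{v_j} \le 8\sum_{i,j}Q_{ij}\xi_i\zeta_j .
\end{equation}
A matrix of small nuclear norm is a matrix of inner products of vectors that are short on average. We apply \eqref{eq:groth} to the entries where the product of the two lengths is small. The other entries are so few that the triangle inequality suffices for them.

\begin{lemma}
\label{lem:noise}
Let $W\in[0,1]^{n\times m}$ have independent entries with means at most $p$, let $Z=W-\bE W$, and let $s\ge n+m$. With probability at least $1-e^{-s}$,
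\[
\ip{Z}{X} \le 500\big(s\|X\|_\infty+\sqrt{ps}\,\|X\|_*\big) \qquad\text{for all } X\in\mathbb{R}^{n\times m}.
\]
\end{lemma}

\begin{proof}
Let $\tau=\sqrt{ps}$, and let $\mathcal N$ be the set of $(x,y)\in\mathbb{Z}^n\times\mathbb{Z}^m$ with $\|x\|_2^2\le4s$ and $\|y\|_2^2\le 4s$. Since $\sum_{t\in\mathbb Z}e^{-t^2}<2$,
\[
|\mathcal N| \le \sum_{(x,y)\in\mathbb Z^{n+m}}e^{8s-\|x\|_2^2-\|y\|_2^2} \le e^{8s}2^{n+m}\le e^{9s}.
\]
For $(x,y)\in\mathcal N$ define
\[
F(x,y) = \sum_{i,j:\ |x_iy_j|\le\tau} Z_{ij}\frac{x_iy_j}{\tau} \;+ \sum_{i,j:\ |x_iy_j|>\tau}|Z_{ij}| .
\]
We have $|Z_{ij}|\le1$, $\bE Z_{ij}=0$, $\bE Z_{ij}^2\le p$ and $\bE|Z_{ij}|\le 2p$. Put $z=x_iy_j/\tau$, and recall that $e^t\le1+t+t^2$ for $|t|\le1$. The exponential of the $(i,j)$ term thus has mean at most $1+pz^2$ if $|z|\le1$, and at most $1+3p$ if $|z|>1$. In both cases this is at most $e^{3pz^2}$. By independence,
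\[
\bE\, e^{F(x,y)} \le \exp\big(3p\|x\|_2^2\|y\|_2^2/\tau^2\big)\le e^{48s}.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-s}$ we have $F\le 58s$ on all of $\mathcal N$. Assume this from now on.

Given $X\neq0$, scale it so that $s\|X\|_\infty+\tau\|X\|_*=s$. Then $\|X\|_\infty\le1$ and $\|\tau X\|_*\le s$. Take a singular value decomposition $\tau X=U\Sigma V^\top$, and let $u_i$ and $v_j$ be the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$. Then
\[
\tau X_{ij}=\ip{u_i}{v_j},\qquad \sum_i\|u_i\|_2^2=\sum_j\|v_j\|_2^2\le s .
\]
Put $a_i=\lfloor\|u_i\|_2\rfloor+1$ and $b_j=\lfloor\|v_j\|_2\rfloor+1$. As $n,m\le s$, both $\|a\|_2$ and $\|b\|_2$ are at most $2\sqrt s$. Apply \eqref{eq:groth} to the vectors $u_i/a_i$ and $v_j/b_j$, with $Q_{ij}=Z_{ij}a_ib_j/\tau$ if $a_ib_j\le\tau$ and $Q_{ij}=0$ otherwise. Setting $x_i=\xi_ia_i$ and $y_j=\zeta_jb_j$, we obtain $(x,y)\in\mathcal N$ with
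\[
\sum_{a_ib_j\le\tau}Z_{ij}X_{ij} \le 8\sum_{|x_iy_j|\le\tau}Z_{ij}\frac{x_iy_j}{\tau}.
\]
On the remaining pairs $Z_{ij}X_{ij}\le|Z_{ij}|$. Hence $\ip{Z}{X}\le 8F(x,y)\le 500s$.
\end{proof}

Lemma~\ref{lem:noise} will be applied to the assignment before pruning. The pruning itself removes very little, by a Chernoff bound (Section~\ref{sec:prune}):

\begin{lemma}
\label{lem:prune}
Let $D$ be the number of assignments pruned in Algorithm~\ref{alg:A}, and let $s\ge m$. Then $D\le4s$ with probability at least $1-2e^{-s}$.
\end{lemma}

\paragraph{Part 2: adversaries.} Let $\theta=\alpha\eps/2$, so that $\theta\rho=\sqrt{\alpha\beta nm}$. Let $\Delta$ be the matrix with rows $\Delta_i=T^*-\M_i$ for $i\in\good$ and $\Delta_i=0$ otherwise. The next lemma is deterministic and holds for every $\A$.

\begin{lemma}[Swap and shrink]
\label{lem:swap}
We have $\ip{\A}{\Delta}\le\theta\ip{\A}{\M}$ and $\|\Delta\|_*\le(1+\theta)\rho$.
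\end{lemma}

\begin{proof}
Let $R$ have rows $T^*$ on $\good$ and $0$ elsewhere. It has rank one, so $\|R\|_*=\theta\rho$. Each of $\Delta$ and $\M+\Delta$ differs from $R$ by $\pm\M$ with some rows set to zero. Setting rows to zero does not increase the nuclear norm, so both have nuclear norm at most $(1+\theta)\rho$. Every row of $\M+\Delta$ is either $T^*$ or a row of $\M$, and therefore $(\M+\Delta)/(1+\theta)$ satisfies \eqref{eq:program}. Since $\M$ is optimal, $\ip{\A}{\M+\Delta}\le(1+\theta)\ip{\A}{\M}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
Let $W$ be the rating matrix that would result if nothing were pruned and the raters outside $\good$ always answered $1$. Its entries are independent. Its mean $B=\bE W$ has entries $pA^*_{ij}$ in the rows of $\good$ and $p$ elsewhere. Moreover $\A\le W$ entrywise, and in the rows of $\good$ the two matrices differ in at most $D$ entries. So Lemma~\ref{lem:swap} gives
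\[
\ip{W}{\Delta} \le \ip{\A}{\Delta}+D \le \theta\ip{W}{\M}+D .
\]
With $X=\theta\M-\Delta$, this rearranges to
\begin{equation}
\label{eq:basic}
\ip{B}{\Delta} \le \theta\ip{B}{\M}+D+\ip{W-B}{X}.
\end{equation}
Here $\ip{B}{\M}\le pn\cdot\beta m=\beta kn$, while $\|X\|_\infty\le2$ and $\|X\|_*\le(1+2\theta)\rho\le2\rho$.

Put $N=\eps\alpha\beta kn$ and $s=2m+\log(1/\delta)$. Except with probability $3e^{-s}\le\delta/2$, Lemmas~\ref{lem:noise} and~\ref{lem:prune} turn \eqref{eq:basic} into
\[
\ip{B}{\Delta} \le N/2+1004\,s+1000\,\rho\sqrt{ps}.
\]
Now $\rho^2p=4N/(\alpha^2\eps^3)$, and \eqref{eq:k} gives $s\le2\alpha^2\eps^3N/c$. Thus $s\le2N/c$ and $\rho\sqrt{ps}\le N\sqrt{8/c}$. For $c\ge10^8$ we conclude that
\[
\frac km\sum_{i\in\good}\ip{A^*_i}{T^*-\M_i}=\ip{B}{\Delta}\le N=\eps\alpha\beta kn. \qedhere
\]
\end{proof}

\section{Recovering $T$ (Algorithm~\ref{alg:T})}
\label{sec:T}

For $v\in[0,1]^m$ with $\|v\|_1\le\beta m$, define the \emph{quality} of $v$ to be $q(v)=\ip{v}{r^*}/(\beta m)$. It lies in $[0,1]$.

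\begin{proposition}
\label{prop:T}
In the setting of Theorem~\ref{thm:main}, with or without padding, the output of Algorithm~\ref{alg:T} satisfies
\[
q(T)\ge\frac1{\alpha n}\sum_{i\in\good}q(\hat M_i)-\eps
\]
with probability at least $1-\delta/2$.
\end{proposition}

The manager's ratings estimate the quality of any fixed vector accurately, except with tiny probability. A union bound over the rows would make $k_0$ grow with $n$, and SVC avoid this by a uniform bound over sets of rows, proved with cumulant functions. It is enough, however, that few rows are misjudged, and that follows from Markov's inequality. We analyze the rounding loop essentially as they do. The proof is in Section~\ref{sec:T-proof}, and Section~\ref{sec:main-proof} deduces Theorem~\ref{thm:main} from the two propositions.

\section{Open Directions and Related Work}
\label{sec:discussion}

\paragraph{Future directions.} The proof shows where the exponents in $k$ come from. Lemma~\ref{lem:swap} needs a budget $\rho$ of order $\sqrt{\alpha\beta nm}/(\alpha\eps)$, and Lemma~\ref{lem:noise} then charges about $\rho\sqrt k$ for noise. The first step guards against adversaries who use up the budget, and the second against a budget spent on fitting noise in the reliable rows. How much can be gained by choosing $\rho$ from the data? It would also be interesting to know which other analyses of convex programs on sparse graphs can use Lemma~\ref{lem:noise} in place of spectral regularization.

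\paragraph{Related work.} The model, the algorithms, the theorem and the two-proposition outline are due to \citet{svc}, and theirs is the only earlier proof that we know of. Replacing the reliable rows by $T^*$, and bounding the objective through the assignment matrix, both appear inside their duality argument. Our addition is to rescale the modified matrix and use it as a competitor. This is a primal form of the standard link between multipliers and sensitivity \citep[Section~5.6]{bv}. Later work on learning from a reliable minority \citep{csv,resilience,prism} studies different algorithms and models. In particular, \citet{csv} handle sparsity by discarding a fraction of the good samples, using ideas from spectral sparsification.

Lemma~\ref{lem:noise} combines two known methods. The lattice net and the split into light and heavy pairs come from Kahn and Szemer\'edi \citep{fks}; see also \citet{fo}. In that method the heavy pairs require a long case analysis. It disappears here because they enter with bounded weights rather than with weights $x_iy_j$. Grothendieck's inequality followed by a union bound over signs was used by \citet{ss} for the max-norm ball, and by \citet{gv} for sparse community detection. In those settings all the vectors $u_i,v_j$ are short. For the nuclear norm ball, the bounds of \citet{ss} and \citet{fs} carry a logarithm of the dimension, which would make $k$ grow with $n$. For the general principle of splitting a sparse process into a part with cancellation and a part bounded in absolute value, which is due to Talagrand, see the discussion in \citet{lp}.

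\appendix

\section{Deferred Proofs}
\label{sec:proofs}

\subsection{Grothendieck's Inequality (Equation~\ref{eq:groth})}
\label{sec:groth}

This is the classical truncation proof; see \citet[Section~3.5]{hdp}. Let $S<\infty$ be the supremum of the left side of \eqref{eq:groth} over all Hilbert spaces and all admissible vectors. Let $S_0$ be the maximum of $\sum Q_{ij}\xi_i\zeta_j$ over signs, which is also its maximum over $\xi_i,\zeta_j\in[-1,1]$.

Given $u_i,v_j$, take a standard Gaussian vector $g$ in their span. Put $G_i=\ip{g}{u_i}$ and $H_j=\ip{g}{v_j}$, and let $G_i',H_j'$ be these variables clipped to $[-2,2]$. Since $(|t|-2)_+\le t^2/8$, the differences $G_i-G_i'$ and $H_j-H_j'$ have $L^2$ norm at most $\sqrt3/8<1/4$. Now multiply the identity
\[
\ip{u_i}{v_j}=\bE[G_iH_j]=\bE[G_i'H_j']+\bE[(G_i-G_i')H_j]+\bE[G_i'(H_j-H_j')]
\]
by $Q_{ij}$ and sum. The first term contributes at most $4S_0$. The other two are inner products in $L^2$, so each contributes at most $S/4$. Hence $S\le4S_0+S/2$, that is, $S\le 8S_0$. \qed

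\subsection{The Cost of Pruning (Proof of Lemma~\ref{lem:prune})}
\label{sec:prune}

The initial number $d$ of assignments of a given rater or item is binomial with mean at most $k$, because $n\le m$. So $\bE e^d\le e^{(e-1)k}\le e^{2k}$, and $\bE e^{(d-2k)_+}\le1+\bE e^{d-2k}\le2$. Let $D_1$ and $D_2$ be the sums of $(d-2k)_+$ over the raters and over the items, so that $D\le D_1+D_2$. Each is a sum of at most $m$ independent terms, and hence exceeds $2s$ with probability at most $2^me^{-2s}\le e^{-s}$. \qed

\subsection{Selection and Rounding (Proof of Proposition~\ref{prop:T})}
\label{sec:T-proof}

Condition on $\hat M$, which is independent of $\robs$ and $\robs'$, and put $\eta=\eps/12$. The \emph{estimate} of $q(v)$ from $\robs$ is $\ip{v}{\robs}/(\beta k_0)$. Say that $\robs$ \emph{misjudges} $v$ if this is off by more than $\eta$, and likewise for $\robs'$. For fixed $v$, the sum $\ip{v}{\robs}$ has independent terms in $[0,1]$ and mean $\mu=\beta k_0q(v)\le\beta k_0$. Using $e^t\le1+t+t^2$ again, $\bE\exp(\pm\frac\eta2(\ip{v}{\robs}-\mu))\le\exp(\eta^2\beta k_0/4)$. So $v$ is misjudged with probability at most
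\[
\gamma:=2\exp(-\eta^2\beta k_0/4)\le2(\alpha\eps\delta)^{c/576}.
\]

\emph{Selection.} By Markov's inequality, except with probability $\gamma/(\eta\alpha)$, at most $\eta\alpha n$ rows of $\hat M$ are misjudged by $\robs$. Pair the rows of $\good\setminus\good'$ with those of $\good'\setminus\good$. In each pair the second row has at least as high an estimate as the first. Its quality is therefore lower by at most $2\eta$ if neither row is misjudged, and by at most $1$ in any case. Averaging gives
\begin{equation}
\label{eq:select}
q(T_0)\ge\frac1{\alpha n}\sum_{i\in\good}q(\hat M_i)-3\eta .
\end{equation}

\emph{Rounding.} Draw the roundings $T_1,T_2,\dots$ in advance. Together with $T_0$, they are independent of $\robs'$. Given $T_0$, Markov's inequality for $1-q(T_\ell)$ shows that $q(T_\ell)<q(T_0)-\eta$ with probability at most $1/(1+\eta)\le e^{-\eta/2}$. Let $J=\lceil(2/\eta)\log(4/\delta)\rceil$. Except with probability $\delta/4+(J+1)\gamma$, one of $T_1,\dots,T_J$ has quality at least $q(T_0)-\eta$, and $\robs'$ misjudges none of $T_0,\dots,T_J$.

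The loop accepts a rounding exactly when its estimate from $\robs'$ is at least that of $T_0$ minus $3\eta$. On the above event it therefore stops within $J$ draws, and the accepted set has $q(T)\ge q(T_0)-5\eta$. With \eqref{eq:select}, the total loss is $8\eta\le\eps$. The total failure probability is at most $\delta/4+(J+1+1/(\eta\alpha))\gamma$, which is at most $\delta/2$ for $c\ge10^8$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main-proof}

Fix $i\in\good$, and put $h=r^*-LA^*_i$ and $t=\max_{j\in T^*}h_j-\eps_0$. Then $h_j-t\le\eps_0$ on $T^*$, and monotonicity gives $h_j-t\ge0$ off $T^*$. The entries of $T^*-\hat M_i$ lie in $[0,1]$ on $T^*$ and are nonpositive off $T^*$. Hence
\[
\ip{h}{T^*-\hat M_i}\le\eps_0\beta m+t\,(\beta m-\|\hat M_i\|_1).
\]
With padding the last term is zero. Without padding it is nonpositive under \eqref{eq:nopad}, which says that $t\le0$. In either case, since $\hat M\ge\M$ and $A^*\ge0$ entrywise,
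\[
q(T^*)-q(\hat M_i)\le\frac{L}{\beta m}\ip{A^*_i}{T^*-\M_i}+\eps_0 .
\]
Average over $i\in\good$ and apply Propositions~\ref{prop:M} and~\ref{prop:T}. With probability at least $1-\delta$ we get $q(T^*)-q(T)\le L\eps+\eps_0+\eps$. \qed

\section{Necessity of Padding}
\label{sec:example}

This appendix is not used in the proof. When a row of $\M$ sums to less than $\beta m$, Section~A.2 of SVC applies monotonicity to a fictitious item of quality $0$ and rating $0$. That amounts to assuming \eqref{eq:nopad}. We show that with neither \eqref{eq:nopad} nor padding, the conclusion of Theorem~\ref{thm:main} can fail for every choice of maximizer.

Take $m=n$, $\alpha=1$, $\beta=10^{-6}$ and $\eps=1/10$, so that $\rho=n/50$. Fix any $k\ge100$ and let $n\to\infty$; the statements below hold with probability tending to $1$. Give every item quality $1$, and let every rater's rating be Bernoulli with mean $1/(10k)$. These raters are $(1,0)$-monotonic.

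Before pruning, the ratings equal to $1$ form a random bipartite graph with edge probability $1/(10n)$. By Chebyshev's inequality it has $(0.1+o(1))n$ edges, of which $(0.1e^{-0.2}+o(1))n>0.08n$ are isolated. By Lemma~\ref{lem:prune} at most $4n$ assignments are pruned. They are chosen independently of the ratings, so at most $0.01n$ edges are lost. Thus the support of $\A$ contains a matching with more than $\rho$ edges. A matrix equal to $1$ on this matching has nuclear norm greater than $\rho$, so every feasible $M$ has $\ip{\A}{M}<\ip{\A}{\A}$.

For large $n$, the matrix $\A$ satisfies all the constraints in \eqref{eq:program} except the last. Every maximizer therefore has nuclear norm exactly $\rho$, since otherwise a small step towards $\A$ would improve it. Setting a nonzero row to zero strictly decreases the nuclear norm, because no singular value increases and the sum of their squares drops. It follows that every maximizer vanishes on each row where $\A$ vanishes. So at most $n/5$ rows of $\M$ are nonzero, and without padding $|T|\le\beta n/5+1$. The loss is then at least $4/5-o(1)$, whereas $(L+1)\eps+\eps_0=1/5$.

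\end{document}
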